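# Optimal Multi Type Mean Field Approximation under the Subset Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi type mean field reinforcement learning replaces the joint action in a $Q$ function by the mean action of each type. Its error analysis assumes that $Q$ is an average over $X$ subsets, each holding one agent of each of $M$ types. We ask how accurate *any* function of these means can be under this assumption, with $D$ actions and with error measured uniformly over joint actions. For every such $Q$, the least possible error is within a factor $K$ of the error of the best affine function. We determine the limit of the optimal $K$ as $X\to\infty$ in three regimes. a) If $M$ is fixed and $D/X\to\infty$, it is $2-2/M$. b) If $D=X^{\alpha+o(1)}$ and $M=X^{\beta+o(1)}$ for positive non-integers $\alpha,\beta$, it is the integer $\min\{\lceil\alpha\rceil,2\lceil\beta\rceil\}$. c) If $D=o(X)$ and $(\ln M)/X\to c$, it is an explicit function of $c$ that rises from $1$ to $2$ and equals $2$ for all $c\ge\ln 2$. For all $X,M\ge2$, the worst case over $D$ is within $4$ of $2\lceil\log_X M\rceil$.

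## 1 Introduction

Mean field methods make multiagent reinforcement learning feasible in large populations by letting each agent respond to an average of the other agents' actions [2]. Ganapathi Subramanian et al. [1] handle diverse populations by keeping one average for each of $M$ types. They assume that the $Q$ function decomposes over $X$ subsets with one agent of each type, and they estimate the error of one particular approximation by a Taylor expansion. Their algorithms, however, train a neural network, which can represent much more general functions of the type means. This leaves room for a better function to achieve a far smaller error.

In this paper, we determine how much room there is. We keep the decomposition and its types, and we measure the largest error over all joint actions. Our benchmark is the best affine function of the means, which is a pairwise model with one term for each type. For every individual $Q$ function, no function of the means can beat this benchmark by more than a factor that depends only on $X$, $M$ and the number of actions $D$. We call the least such factor the *gain*. An upper bound on the gain is thus a lower bound on the error of every multi type mean field $Q$ function, however it was learned.

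We find the exact limit of the gain as $X\to\infty$ in three regimes, with matching examples in each. For a fixed number of types and $D/X\to\infty$, it is $2-2/M$. For $D=X^{\alpha+o(1)}$ and $M=X^{\beta+o(1)}$ with positive non-integer exponents, it is $\min\{\lceil\alpha\rceil,2\lceil\beta\rceil\}$. This limit is an integer because it counts the rounds of regrouping needed to turn one population into another with the same means. For $D=o(X)$, nonlinear functions give no asymptotic advantage until the number of types is exponential in $X$, and the gain levels off at $2$ once $M\ge2^X$. Appendix A also shows that the error bound stated in [1] needs a correction, and that the corrected bound is attained.

## 2 Background

**Multi Type Mean Field Reinforcement Learning**: Fix an agent, a state and the agent's own action, and drop them from the notation. The neighbours have $M$ types and a common set $A$ of $D$ actions. They are divided into $X$ subsets, each with one agent of each type. We call the actions $a\in A^M$ of one subset a *row*, so a joint action is a list $\mathbf a=(a^1,\dots,a^X)$ of rows. The decomposition assumed in [1] is

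$$Q(\mathbf a)=\frac1X\sum_{i=1}^X q(a^i).\tag{1}$$

With one-hot actions, rows are the vertices of the product $\mathcal P$ of $M$ probability simplices. The point $\bar a=\frac1X\sum_i a^i\in\mathcal P$ lists the mean action of every type.

Other error bounds for diverse populations control the effect of finite class sizes [3] or of departures from symmetry [4, 5]. He et al. [6] show that a pairwise decomposition can itself be inaccurate. These works do not identify the best approximation of a function of the form (1).

**Approximately Additive Functions**: For $D=X=2$, our question is a form of the stability problem for modular set functions. Kalton and Roberts [7] used expanding graphs to prove a bound independent of the number of coordinates. The constants were improved in [8, 10] and bounded from below in [8, 9]. These papers consider exchanges between two sets, and their upper and lower bounds do not meet. Theorem 4 below gives the exact limiting constant for exchanges among many sets.

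Brudnyi and Kalton [11] found the logarithmic growth of the corresponding constant for continuous functions on convex bodies. Their extremal example is a difference of two entropy functions, following Ribe [12]. It vanishes at all vertices, so it does not apply to one-hot actions, but Lemma 3 borrows the idea of such a difference.

## 3 Mean Field Error and Types

Throughout, $X,D,M\ge2$. For $q:A^M\to\mathbb R$, let

$$\operatorname{err}_{\rm MF}(q)=\min_F\max_{\mathbf a}|Q(\mathbf a)-F(\bar a)|,$$

where $F$ ranges over all functions on $\mathcal P$. Let $\operatorname{err}_{\rm aff}(q)$ be the same minimum over affine $F$. The gain $K=K(X,D,M)$ is the least constant such that, for every $q$,

$$\operatorname{err}_{\rm aff}(q)/K\le\operatorname{err}_{\rm MF}(q)\le\operatorname{err}_{\rm aff}(q).$$

We have $K\ge1$. The gain is nondecreasing in $D$ and $M$, since extra actions can duplicate an old action and extra types can be ignored.

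Every $q$ occurs in a game, namely the one stage game with reward (1). The $L$-smoothness assumed in [1] does not change $K$. Indeed, $q$ extends to a polynomial on $\mathcal P$, and rescaling makes this polynomial $L$-smooth while preserving the ratio of the two errors.

### 3.1 Lower Bounds on the Error

Write $\Delta=2\operatorname{err}_{\rm MF}(q)$ and $E=\operatorname{err}_{\rm aff}(q)$, so that $K$ is the least constant with $2E\le K\Delta$. Write $\mu(q)$ for the expectation of $q$ under a distribution $\mu$. We begin with a standard duality (compare [11, Proposition 3.2]).

**Lemma 1.** *We have*

$$\Delta=\max_{\bar a=\bar b}\,[Q(\mathbf a)-Q(\mathbf b)],\qquad 2E=\max_{\mu,\nu}\,[\mu(q)-\nu(q)],$$

*where $\mu,\nu$ are distributions on rows that have the same marginal in every type.*

*Proof.* The best value of $F(\bar a)$ is the midpoint of the values that $Q$ takes at that mean. This gives the first identity.

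For affine $F$, the error $Q(\mathbf a)-F(\bar a)$ is the average of $q-F$ over the rows of $\mathbf a$. All rows may be equal, so $E$ is the uniform distance on $A^M$ from $q$ to the affine functions. By linear programming duality, this is the largest integral of $q$ against a signed measure of $\ell_1$ norm at most one that annihilates affine functions. These measures are exactly the measures $(\mu-\nu)/2$. ∎

Subtracting an affine function changes neither error. When bounding $K$ from above, we therefore assume that $|q|\le E$. We also fix an optimal pair $\mu,\nu$, with common marginals $p_1,\dots,p_M$. Then $q=E$ on the support of $\mu$ and $q=-E$ on the support of $\nu$. Let $p=p_1\otimes\dots\otimes p_M$.

**Theorem 1.** *For every $D$, we have $K\le2\lceil\log_XM\rceil$. If $n=\lfloor (X-M)/(2M-2)\rfloor\ge1$, we also have $K\le X/(Mn)$.*

*Proof.* The first bound uses recombination towards a product distribution, an idea from population genetics [13]. Let $k=\lceil\log_XM\rceil$, and label the types by distinct strings in $\mathbb Z_X^k$. Group the types by their first $j$ digits, and let $\mu_j$ be the product of the marginals of $\mu$ on these groups. Thus $\mu_0=\mu$ and $\mu_k=p$.

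Draw independent rows $(a^i)_{i\in\mathbb Z_X}$ from $\mu_j$. Put $b^i_m=a_m^{i+c(m)}$, where $c(m)$ is digit $j+1$ of type $m$. Then $\bar a=\bar b$, and each $b^i$ has law $\mu_{j+1}$. Hence $|\mu_j(q)-\mu_{j+1}(q)|\le\Delta$, and so $|\mu(q)-p(q)|\le k\Delta$. The same holds for $\nu$, which gives $2E\le2k\Delta$.

For the second bound, we build a chain of $2n$ rows whose laws alternate between $\mu$ and $\nu$. Label the $2n-1$ consecutive pairs by the types $1,\dots,M,1,\dots$ in cyclic order. Draw the first row from $\mu$. Draw each later row from its intended law, conditioned to agree with its predecessor in the type that labels their pair. Since the marginals agree, every row has its intended law.

Let $\ell=\lfloor(2n-1)/M\rfloor$. In each of the first $\ell M$ pairs, call the two entries of the labelling type *matched*. No entry is matched twice, because consecutive labels differ. In each type, $n-\ell$ entries of $\mu$-rows and $n-\ell$ entries of $\nu$-rows remain unmatched.

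Take $M$ independent chains, indexed by $\mathbb Z_M$. For each $c\in\mathbb Z_M$ and $i\le n-\ell$, form a new row whose entry of type $m$ is the $i$-th unmatched entry of that type among the $\mu$-rows of chain $c+m$. Its entries come from different chains, so it has law $p$. Append these rows to the list of all $\nu$-rows. In the same way, form rows from the unmatched entries of the $\nu$-rows, and append them to the list of all $\mu$-rows.

The two lists have the same action counts in every type. Their common length is $M(2n-\ell)\le2n(M-1)+M\le X$. Pad both to length $X$ with copies of a fixed row. On taking expectations, the appended and padded rows cancel, leaving $2MnE\le X\Delta$. ∎

### 3.2 Matching Examples

Let $G$ be a bipartite multigraph with a copy of $A$ on each side, formed from $M$ perfect matchings, one for each type. Write $G(S,T)$ for the number of edges between a left set $S$ and a right set $T$. For real $\sigma,\tau\ge1$, call $G$ *$(\sigma,\tau)$-sparse* if

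$$G(S,T)\le\sigma|S|+\tau|T|\tag{2}$$

whenever $|S|\le XM/\sigma$ and $|T|\le XM/\tau$. Define

$$\varphi_\sigma(d)=\sum_{j\ge0}(d-\sigma X^j)_+,\qquad h_\sigma=\frac{\varphi_\sigma(M)}M=\sum_{j\ge0}\Big(1-\frac{\sigma X^j}M\Big)_+ .$$

Three lemmas lead to Theorem 2. The first is a fractional form of Hakimi's orientation theorem [14].

**Lemma 2.** *Suppose a bipartite multigraph satisfies (2) for all $S,T$. Then there are edge weights $x_e\in[0,1]$ with $\sum_{e\ni s}x_e\le\sigma$ at each left vertex $s$ and $\sum_{e\ni t}(1-x_e)\le\tau$ at each right vertex $t$.*

*Proof.* Let every edge supply one unit to its endpoints, which have capacity $\sigma$ on the left and $\tau$ on the right. By (2), the supply of any set of edges is at most the total capacity of its endpoints. The max-flow min-cut theorem gives a feasible assignment. Let $x_e$ be the amount sent to the left. ∎

**Lemma 3.** *If $G$ is $(\sigma,\tau)$-sparse and a fraction $\rho$ of its edges have a parallel edge, then $K\ge(1-\rho)(h_\sigma+h_\tau)$.*

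*Proof.* A row $a$ selects $M$ distinct edges: from matching $m$, it selects the edge at the left vertex $a_m$. Let $d_a(v)$ count the selected edges at a vertex $v$, and put

$$q(a)=\frac1M\Big[\sum_{s\text{ left}}\varphi_\sigma(d_a(s))-\sum_{t\text{ right}}\varphi_\tau(d_a(t))\Big].$$

Let $\mu$ select all edges at a uniformly random left vertex, and let $\nu$ do the same on the right. Both have uniform marginals. Since $\varphi_\tau(1)=0$ and $\varphi_\tau(d)\le dh_\tau$ for $d\le M$, we have $\mu(q)\ge h_\sigma-\rho h_\tau$. Likewise, $\nu(q)\le\rho h_\sigma-h_\tau$. By Lemma 1, it remains to show that $\Delta\le1$.

If nonnegative numbers $d_1,\dots,d_X$ and $d_1',\dots,d_X'$ have the same sum $d$, then

$$\sum_i(d_i-\sigma X^{j+1})_+\le(d-\sigma X^{j+1})_+\le\sum_i(d_i'-\sigma X^j)_+ .$$

Summing over $j\ge0$ gives

$$\sum_i\varphi_\sigma(d_i)-\sum_i\varphi_\sigma(d_i')\le\sum_i(d_i-\sigma)_+ .$$

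Joint actions $\mathbf a,\mathbf b$ with $\bar a=\bar b$ select the same multiset of $XM$ edges. Apply the last inequality at every left vertex. Apply it at every right vertex with $\tau$ in place of $\sigma$ and with the two lists exchanged. We obtain

$$XM\,[Q(\mathbf a)-Q(\mathbf b)]\le\sum_{i,s}(d_{a^i}(s)-\sigma)_++\sum_{i,t}(d_{b^i}(t)-\tau)_+ .\tag{3}$$

Let $S$ and $T$ be the sets of left and right vertices that contribute a positive term to (3). Then $|S|\le XM/\sigma$ and $|T|\le XM/\tau$, so Lemma 2 gives weights on the edges between $S$ and $T$. Set $x_e=0$ on the other edges at $S$, and $x_e=1$ on all remaining edges. The bounds of Lemma 2 still hold at the vertices of $S$ and $T$. A row selects no edge twice, so

$$\sum_s(d_{a^i}(s)-\sigma)_+\le\sum_{e\in a^i}(1-x_e),\qquad \sum_t(d_{b^i}(t)-\tau)_+\le\sum_{e\in b^i}x_e .$$

Sum over $i$. The two multisets of edges agree, so the weights cancel and the right side of (3) is at most $XM$. ∎

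**Lemma 4.** *We have $K\ge(1-o(1))(h_\sigma+h_\tau)$ along any sequence of parameters for which either*

1. *$M$ and $\sigma=\tau>1$ are fixed and $D/X\to\infty$, or*
2. *$\min(\sigma,\tau)/\ln D\to\infty$, $M/D\to0$ and $XM^2/(D\sigma\tau)\to0$.*

*Proof.* Apply Lemma 3 to random matchings. The estimates are in Appendix B. ∎

**Theorem 2.** *For all $X,M\ge2$, with $k=\lceil\log_XM\rceil$,*

$$2k-4<2\sum_{j<k}\Big(1-\frac{X^j}M\Big)\le\sup_DK(X,D,M)\le2k .$$

*If $M$ is fixed, $X\to\infty$ and $D/X\to\infty$, then $K\to2-2/M$.*

*Proof.* The first inequality holds because $\sum_{j<k}X^j<2X^{k-1}<2M$. For the second, use case 1 of Lemma 4 with $D\to\infty$, and then let $\sigma\downarrow1$. The third is Theorem 1.

For fixed $M$, the same case of Lemma 4 gives $\liminf K\ge2(1-\sigma/M)$ for every $\sigma>1$. The second bound of Theorem 1 tends to $2-2/M$. ∎

With two types, the affine approximation is therefore asymptotically optimal for any number of actions. For $M=4$ and $X=72$, the team sizes in the battle game of [1], the largest gain over all $D$ lies between $1.5$ and $1.64$.

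## 4 Mean Field Error with Many Types

To obtain upper bounds that depend on $D$, we allow rows of mixed actions. For $y\in\mathcal P$, let $f(y)$ be the expectation of $q$ when the entries of a row are drawn independently from $y_1,\dots,y_M$. Then $f$ extends $q$, and $|f|\le E$ under our normalization.

For $v\in\mathbb R^A$, write $\|v\|=\frac12\|v\|_1$. If the entries of $v$ sum to zero, then $\|v\|=\max_{B\subseteq A}v(B)$. For any $r\ge\|v\|$, such a vector is $r$ times a difference of two probability vectors.

**Lemma 5.** *Let $0\le r<X$ be an integer. Suppose $y^1,\dots,y^{X-r}$ and $z^1,\dots,z^{X-r}$ in $\mathcal P$ satisfy $\|\sum_iy^i_m-\sum_iz^i_m\|\le r$ for every type $m$. Then*

$$\sum_if(y^i)-\sum_if(z^i)\le X\Delta+2rE .$$

*Proof.* First let $r=0$, and fix a type $m$. The vectors $y^i_m,z^i_m$ describe a flow from $X$ unit sources, through $D$ action nodes, to $X$ unit sinks. The flow polytope is integral, so this flow is the expectation of a random integral flow. An integral flow consists of two lists of $X$ actions with equal counts. Choose these lists independently for the different types. This gives random joint actions with $\bar a=\bar b$, $\mathbb E\,q(a^i)=f(y^i)$ and $\mathbb E\,q(b^i)=f(z^i)$. Lemma 1 proves the claim.

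For $r>0$, append $r$ points of $\mathcal P$ to each list so that the sums become equal. These points contribute at most $2rE$. ∎

### 4.1 Polynomially Many Types

**Theorem 3.** *Suppose $X\to\infty$, $\log_XD\to\alpha$ and $\log_XM\to\beta$, where $\alpha,\beta\in(0,\infty)$ are not integers. Then*

$$K(X,D,M)\to\min\{\lceil\alpha\rceil,\,2\lceil\beta\rceil\}.$$

*Proof. Lower bound.* Let $g$ be the claimed limit. Since $K\ge1$, we may assume $g\ge2$. Put $k=\lceil g/2\rceil$ and $l=\lfloor g/2\rfloor$. Choose $\eta>0$ with $k-1+2\eta<\beta$ and $g-1+2\eta<\alpha$. By monotonicity, we may reduce the number of types and take

$$M=\lfloor X^{k-1+2\eta}\rfloor,\qquad\sigma=X^\eta,\qquad\tau=X^{k-l+\eta}.$$

Then $XM^2/(D\sigma\tau)\le X^{g-1+2\eta}/D\to0$, and the other conditions in case 2 of Lemma 4 also hold. The first $k$ terms of $h_\sigma$ and the first $l$ terms of $h_\tau$ tend to one. Hence $\liminf K\ge k+l=g$.

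*Upper bound.* Theorem 1 gives $\limsup K\le2\lceil\beta\rceil$. It remains to prove $\limsup K\le\ell$, where $\ell=\lceil\alpha\rceil$.

Fix a small $\theta>0$, and put $r=\lceil\theta X\rceil$, $Y=X-r$ and $n=Y^\ell$. Mix both $\mu$ and $\nu$ with the uniform distribution on rows, giving the latter weight $\theta$. The new distributions satisfy $\mu(q)-\nu(q)=2E(1-\theta)$. Their common marginals, again written $p_m$, are at least $\theta/D$ everywhere. Draw independent rows $a^s\sim\mu$ and $b^t\sim\nu$ for $s,t\in[Y]^\ell$.

We connect these rows by the standard butterfly network. It has a wire $(j,w)$ for each $0\le j\le\ell$ and $w\in[Y]^\ell$. The path from $s$ to $t$ uses the wires

$$\big(j,(t_1,\dots,t_j,s_{j+1},\dots,s_\ell)\big),\qquad0\le j\le\ell .$$

A switch at stage $j\ge1$ is specified by all digits of $w$ except digit $j$. Its inputs are the corresponding $Y$ wires $(j-1,w)$, and its outputs are the $Y$ wires $(j,w)$. There are $\ell n/Y$ switches. The pairs $(s,t)$ whose paths use a given wire form a product set $S\times T$ with $|S||T|=n$.

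For each type $m$ and each pair with $a^s_m=b^t_m$, send the one-hot vector of this action along the path from $s$ to $t$, with weight $1/(np_m(a^s_m))$. The vectors entering and leaving each switch have equal sums. The total mass on a wire is

$$\lambda=\frac1n\sum_{(s,t)\in S\times T}\frac{\mathbf 1[a^s_m=b^t_m]}{p_m(a^s_m)} .\tag{4}$$

Appendix C shows that, with probability $1-o(1)$ uniformly in $q$, we have $|\lambda-1|\le\theta$ for all wires and types.

On this event, divide each wire's vector in each type by its mass. Every wire now holds a point of $\mathcal P$. Wire $(0,s)$ holds $a^s$, and wire $(\ell,t)$ holds $b^t$. Each vector has moved by at most $\theta/2$ in the norm $\|\cdot\|$, so the imbalance at a switch is at most $\theta Y\le r$ in each type. Apply Lemma 5 at all switches and add. The internal wires cancel, leaving

$$\frac1n\sum_sq(a^s)-\frac1n\sum_tq(b^t)\le\frac\ell Y(X\Delta+2rE).$$

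The left side is always at most $2E$, and its expectation is $2E(1-\theta)$. Therefore

$$2E\Big(1-\theta-\frac{\ell r}Y-o(1)\Big)\le\frac{\ell X}Y\,\Delta .$$

Let $X\to\infty$ and then $\theta\downarrow0$. ∎

### 4.2 Exponentially Many Types

We turn to action sets that are small compared with $X$, which includes every fixed action set. For $0\le t\le1$, let

$$I(t)=(1+t)\ln(1+t)+(1-t)\ln(1-t).$$

The function $I(t)/(1+t)$ increases strictly from $0$ to $\ln2$. For $c\in[0,\infty]$, let $t(c)$ be the point where it equals $\min\{c,\ln2\}$.

**Theorem 4.** *Suppose $X\to\infty$, $D=o(X)$ and $(\ln M)/X\to c\in[0,\infty]$. Then*

$$K(X,D,M)\to1+t(c).$$

*In particular, $\sup_MK(X,D,M)\to2$ for every fixed $D\ge2$.*

*Proof. Upper bound.* If $t(c)<1$, fix $t\in(t(c),1)$. Otherwise put $t=1$. Fix a small $\theta>0$, and let

$$r=\lceil3\theta X\rceil,\qquad n=\Big\lfloor\frac{X-r}{1+t}\Big\rfloor,\qquad d=X-r-n\ge tn .$$

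When $t<1$, take $\theta$ small enough that $(1-3\theta)I(t)/(1+t)>c$.

A *batch* consists of $n$ rows $a^i\sim\mu$ and $n$ rows $b^i\sim\nu$, all independent. Its *excess* in type $m$ is $v_m=\sum_ia^i_m-\sum_ib^i_m$. The difference of two independent Bernoulli variables with the same mean has moment generating function at most $\cosh^2(\lambda/2)$ at $\lambda$. Chernoff's bound and a union bound over $B\subseteq A$ therefore give

$$\Pr(\|v_m\|>sn)\le2^D\exp(-nI(s)),\qquad0<s\le1 .$$

It follows that, with probability tending to one, $\|v_m\|\le tn$ for all $m$. When $t=1$, this event is certain. Condition on it.

Call a batch *bad for $m$* if $\|v_m\|>\theta n$. For large $X$, this has conditional probability at most $\theta/2$ for each $m$. By the law of large numbers, for some $N$ there are $N$ batches that all satisfy the conditioning event and of which at most $\theta N$ are bad for any one type.

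We pass the excess between batches along an expander, in the spirit of [7]. For every $N$ and $d\ge3$, there is a $d$-regular bipartite multigraph $G$ with $N$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$ [15]. The expander mixing lemma gives

$$G(S,T)\le d|S||T|/N+2\sqrt{d|S||T|}.$$

Identify each side with the batches, and direct the edges from left to right. Each batch then has $d$ incoming and $d$ outgoing edges. We assign a point $z^e\in\mathcal P$ to each edge, one type at a time.

Fix $m$ and a probability vector $y^0$. For a batch $u$ that is bad for $m$, choose probability vectors $y_u^+,y_u^-$ such that $d(y_u^+-y_u^-)$ is its excess. This is possible because $tn\le d$. For every other batch, put $y_u^+=y_u^-=y^0$.

Let $H$ consist of the edges with a bad endpoint. Applying the mixing bound to the bad part of $S$ and to the bad part of $T$ gives

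$$H(S,T)\le\sigma(|S|+|T|),\qquad\sigma=\theta d+2\sqrt d .$$

Take weights $x_e$ on $H$ from Lemma 2, with $\tau=\sigma$. For an edge $e$ of $H$ from $u$ to $u'$, put $z^e_m=(1-x_e)y_u^++x_ey_{u'}^-$. On the other edges put $z^e_m=y^0$. At every batch $u$, the outgoing vectors sum to within $\sigma$ of $dy_u^+$, and the incoming vectors sum to within $\sigma$ of $dy_u^-$.

At each batch, compare two lists of length $n+d=X-r$. The first holds its $\mu$-rows and its incoming points. The second holds its $\nu$-rows and its outgoing points. For large $X$, their imbalance in each type is at most $\theta n+2\sigma\le r$. Apply Lemma 5 and average over the batches. Every edge occurs once with each sign, so

$$2nE\le X\Delta+2rE .$$

Thus $K\le X/(n-r)$. Let $X\to\infty$, then $\theta\downarrow0$, and then $t\downarrow t(c)$ if $t(c)<1$.

*Lower bound.* We may assume $c>0$ and $A=\{0,1\}$. Fix $0<t<t(c)$, and choose $t'\in(t,1)$ with $I(t')/(1+t)<c$. Put $w=\lceil2X/(1+t)\rceil\le2X$.

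Let $U,V$ be disjoint index sets, each of size $R=16X^2$. Independently for each type $m$, choose a uniformly random half of $U$ and an independent uniformly random half of $V$. Put $\xi_{i,m}=1$ on these halves and $\xi_{i,m}=0$ elsewhere. We claim that, with probability tending to one,

$$\text{every multiset }W\text{ of }w\text{ indices has a type }m\text{ with }\sum_{i\in W}\xi_{i,m}>X.\tag{5}$$

Fix $W$ and $m$, and let $\ell\le w$ be the number of distinct indices in $W$. Each pattern of bits on these indices has probability at least $(1/2-w/R)^\ell\ge2^{-\ell-1}$. Up to a factor of two, it therefore suffices to consider independent fair bits.

Tilt these bits to have mean $(1+t')/2$. The sum in (5) lies in $[0,w]$ and now has mean $(1+t')w/2$, while $X\le(1+t)w/2$. It therefore exceeds $X$ with tilted probability at least $(t'-t)/2$.

Under the tilted law, the log-likelihood ratio against fair bits has mean $\ell I(t')/2$ and variance $O(X)$. By Chebyshev's inequality, it is at most $wI(t')/2+X^{2/3}$ with probability $1-o(1)$. Undoing the tilt shows that one type succeeds for $W$ with probability at least

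$$\exp\Big(-\frac{I(t')}{1+t}X-o(X)\Big),$$

uniformly in $W$. Hence all $M$ types fail with probability at most $\exp(-\exp(\kappa X))$, for some $\kappa>0$ and all large $X$. There are at most $(2R)^w$ multisets, and the claim follows.

Fix bits satisfying (5). Define a *positive row* $(\xi_{i,m})_m$ for each $i\in U$ and a *negative row* $(1-\xi_{i,m})_m$ for each $i\in V$. If $\bar a=\bar b$, the number of positive rows in $\mathbf a$ plus the number of negative rows in $\mathbf b$ is less than $w$. Otherwise, (5) gives a type in which the ones of $\mathbf a$ and the zeros of $\mathbf b$ together number more than $X$, which is impossible. In particular, no row is both positive and negative, since $\mathbf a=\mathbf b$ could then consist of $X$ copies of it.

Let $q$ equal $1$ on positive rows, $-1$ on negative rows and $0$ elsewhere. We have just shown that $\Delta\le w/X$. Uniformly random indices in $U$ and in $V$ give two distributions on rows with equal marginals, so $2E\ge2$. Hence $K\ge2X/w\to1+t$. Now let $t\uparrow t(c)$.

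The last assertion follows from monotonicity in $M$, because the case $c=\infty$ allows $M$ to grow arbitrarily fast. ∎

## 5 Conclusion

Under the subset decomposition, the best uniform error of a multi type mean field $Q$ function equals the error of the best affine function up to the gain $K$. We determined the limit of $K$ in three regimes. With a handful of large types, the gain is below two. If a network on the type means improves on the best affine uniform error by a larger factor, the $Q$ function cannot have the form (1).

Our results concern uniform error and the types that appear in the decomposition. They do not bound the average error under a particular policy or the quality of a learned equilibrium. We have not determined the gain in general at integer exponents in Theorem 3, or its exact value at finite $X$. Both are natural next questions.

## Appendix A: An Example for the Taylor Bound

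The approximation theorem of [1] states that an $L$-smooth $q$ has mean field error at most $L\epsilon/2$, where $\epsilon$ bounds $\frac1X\sum_i\|a^i-\bar a\|_2$. The following example shows that, already for four types, no function of the means achieves this.

Let $A=\{1,2\}$, and let $X$ and $M$ be even. Put $\zeta(y)=y(1)-y(2)$ and

$$q(y)=\frac L2\sum_{m=1}^{M/2}\zeta(y_{2m-1})\,\zeta(y_{2m}).$$

The Hessian is block diagonal with blocks of operator norm $L$, so $q$ is $L$-smooth. Every joint action satisfies

$$\frac1X\sum_i\|a^i-\bar a\|_2^2=\sum_m\big(1-\|\bar a_m\|_2^2\big)\le M/2,$$

so we may take $\epsilon=\sqrt{M/2}$.

Let half of the rows of $\mathbf a$ be $(1,\dots,1)$ and the other half be $(2,\dots,2)$. Obtain $\mathbf b$ by switching the action of every agent of even type. Then $\bar a=\bar b$, $Q(\mathbf a)=LM/4$ and $Q(\mathbf b)=-LM/4$. Hence $\operatorname{err}_{\rm MF}(q)\ge LM/4$, which exceeds $L\epsilon/2$ for $M\ge4$.

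The proof in [1] bounds a quadratic form by a norm where the squared norm is needed. With the square restored, it gives the bound $\frac L{2X}\sum_i\|a^i-\bar a\|_2^2$, which this example attains.

## Appendix B: Proof of Lemma 4

Choose the $M$ matchings independently and uniformly. A given edge has a parallel edge with probability at most $M/D$, which tends to zero in both cases. By Markov's inequality, $\rho\le\sqrt{M/D}$ with probability tending to one. It remains to check sparsity.

Fix nonempty $S,T$ within the size limits, and put $w=\sigma|S|+\tau|T|$ and $v=|S|+|T|$. Then $v\le w\le2XM$. The count $G(S,T)$ is a sum of independent hypergeometric variables, with total mean

$$\lambda=\frac{M|S||T|}D\le\frac{Mw^2}{4D\sigma\tau}.$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [16]. Chernoff's bound therefore gives

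$$\Pr(G(S,T)\ge w)\le\Big(\frac{3\lambda}w\Big)^w\le\Big(\frac{Mw}{D\sigma\tau}\Big)^w .$$

For each $v$, there are at most $\binom{2D}v\le(6D/v)^v$ pairs $S,T$.

In case 1, we have $w=\sigma v$, and the probability that sparsity fails is at most

$$\sum_{1\le v\le2XM}\Big[6M^\sigma(v/D)^{\sigma-1}\Big]^v .$$

This tends to zero because $v/D\le2XM/D\to0$.

In case 2, we eventually have $Mw/(D\sigma\tau)\le1/2$. The failure probability is then at most

$$\sum_{v\ge1}\big(6D\,2^{-\min(\sigma,\tau)}\big)^v\to0 .$$

Lemma 3 completes the proof. ∎

## Appendix C: Concentration of the Wire Masses in Theorem 3

Since $\ell>\alpha$, there is a $\kappa>0$ such that $n/D\ge X^{2\kappa}$ for large $X$. Fix a wire and a type $m$. Expression (4) is symmetric in the two samples, so we may assume $|S|\le|T|$. Then $|T|\ge\sqrt n$.

Let $C(x)$ count the indices $s\in S$ with $a^s_m=x$. A binomial variable exceeds a number $R$ that is at least six times its mean with probability at most $2^{-R}$. Thus, except with probability at most $D\,2^{-X^\kappa}$,

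$$C(x)\le6|S|\,p_m(x)+X^\kappa\qquad\text{for all }x\in A .$$

Condition on rows $a^s$ with this property. Then

$$\lambda=\sum_{t\in T}\frac{C(b^t_m)}{n\,p_m(b^t_m)}$$

is a sum of independent terms with total mean $|S||T|/n=1$. Since $p_m\ge\theta/D$, every term lies in $[0,\omega]$, where

$$\omega=\frac6{\sqrt n}+\frac{X^{-\kappa}}\theta .$$

Chernoff's bound gives $\Pr(|\lambda-1|>\theta)\le2\exp(-\theta^2/(3\omega))$.

Both failure bounds decay faster than any power of $X$, and neither depends on $q$. The number of pairs of a wire and a type is $(\ell+1)nM$, which is polynomially bounded in $X$. A union bound proves the claim. ∎
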